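# A Direct Proof of the Block Controllability Formula for Poisson Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of the formula of Ghatak, Joseph, and Quan for the probability that a restless control system is block controllable, that is, receives $v$ consecutive packets within $T$ slots. The setting is theirs: Poisson interferers, independent Rayleigh fading, and block ALOHA. We express the indicator of controllability through one product in the acknowledgments, multiply it out, and average each monomial. Neither the success probability conditioned on the network nor de Moivre's formula for runs is needed. The same argument covers classical ALOHA. The interference integral in the original statement omits the polar area factor and, as printed, is incorrect in the plane. We therefore allow any locally integrable radial intensity, which gives the corrected planar statement and the printed expression as two special cases.

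**Index Terms**—ALOHA, block controllability, Poisson point process, success runs.

## I. Introduction

When many controllers share a wireless channel, their packets interfere and some control inputs never reach the actuators. A plant without local feedback, called a restless system, must receive several inputs in a row before it can be steered to a target. Its performance therefore depends on runs of successful transmissions. These transmissions are dependent, because the same interferers are present throughout a block. Ghatak, Joseph, and Quan [1, Theorem 1] expressed the probability of such a run in a Poisson network as a finite sum. This paper simplifies the proof of that theorem.

The proof in [1] first computes the success probability conditioned on the active interferers. It then uses conditional independence of the slots to apply de Moivre's formula for runs, which it quotes without proof. Finally, it expands that formula and evaluates the moments of the conditional probability. A later study [2] uses the same run formula within a mean-field model. The run formula itself has been derived from difference equations and generating functions [3], [4], from a regeneration identity and binomial moments [5], and by inclusion–exclusion [6]. Runs in exchangeable trials are treated in [7] by conditioning on the number of successes. On the communication side, Haenggi [8] and Haenggi and Smarandache [9] computed the probability that several transmissions all succeed in a Poisson field. The latter work also obtains the probability of at least one success by inclusion–exclusion [9, Eq. (6)], which corresponds to runs of length one.

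Our approach expands the controllability event before any probability is taken. The contributions are as follows.

- *Direct proof for block ALOHA:* We derive [1, Theorem 1], for all block and run lengths, from one Poisson average and one identity valid for every binary sequence. Both are proved here. An auxiliary slot makes the two terms of the theorem appear in their stated form.
- *The same proof for classical ALOHA:* Only the Poisson average changes. This gives a corrected form of [1, Theorem 2].
- *Correction of the interference integral:* In the plane, the element $\mathrm dz$ printed in [1] must be $z\,\mathrm dz$. We work with a general element $w(z)\,\mathrm dz$, which covers both.

Overall, the simplification comes from removing the intermediate stage of conditionally independent trials. The ingredients are known: the Poisson average is the calculation of [8], [9], and the expansion is the classical inclusion–exclusion for runs, closest to [5], [6]. We do not treat the meta distribution or regret results of [1].

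## II. Networked Control System Model

We recall the part of the model of [1] that the theorem uses. The typical actuator is at the origin, and its controller, indexed by $0$, is at distance $r_0>0$. The other controllers form a homogeneous Poisson point process (PPP) of density $\lambda>0$ in the plane. Their distances $r_1,r_2,\ldots$ from the origin form a PPP on $(0,\infty)$ with intensity

$$
2\pi\lambda\,w(z)\,\mathrm dz, \tag{1}
$$

where $w(z)=z$. Our proofs do not use this particular form, so we let $w\ge0$ be any function that is integrable on bounded intervals.

### A. Channel Model and Transmission Success

Number the slots of a block $t=1,\ldots,T$. Let $C_i(t)\in\{0,1\}$ indicate that controller $i$ transmits in slot $t$, and let $H_i(t)$ be its fading power at the typical actuator. Under Rayleigh fading, the $H_i(t)$ are independent exponential variables of mean one. Locations, access states, and fading are mutually independent.

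Let $\eta$ be the transmit power, $N_0$ the noise power, and $\rho z^{-\alpha}$ the path gain at distance $z$. A transmission succeeds when its signal to interference plus noise ratio exceeds $\gamma>0$. Define

$$
\sigma=\frac{\gamma N_0}{\eta\rho r_0^{-\alpha}},\qquad
\theta(z)=\frac{\gamma z^{-\alpha}}{r_0^{-\alpha}},\qquad
g(z)=\frac{\theta(z)}{1+\theta(z)}=\frac{\gamma z^{-\alpha}}{r_0^{-\alpha}+\gamma z^{-\alpha}}.
$$

The acknowledgment in slot $t$ is then

$$
S(t)=C_0(t)\,\mathbf 1\Big\{H_0(t)>\sigma+\sum_{i\ge1}\theta(r_i)C_i(t)H_i(t)\Big\}. \tag{2}
$$

The sum may be infinite, and we use $e^{-\infty}=0$ throughout.

### B. Channel Access and Block Controllability

Controllers access the channel independently of one another with probability $q\in(0,1]$. In *block ALOHA*, each makes one decision for the whole block. In *classical ALOHA*, each decides afresh in every slot.

The plant enters the analysis only through an integer $v\ge1$, chosen in [1] as the degree of the minimal polynomial of the state matrix.

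**Definition 1.** Let $L$ be the length of the longest run of ones in $S(1),\ldots,S(T)$. The typical restless system is *block controllable* if $L\ge v$.

We take $v\le T$, since otherwise the probability is zero and the sums in both theorems below are empty.

For the analysis, we append a fictitious slot $T+1$ generated by the same rules. It has the same locations, fresh fading, and, under block ALOHA, the same access states. The value of $L$ still depends only on the first $T$ slots.

## III. Statistical Analysis of Controllability

We first compute the mean of a product of acknowledgments. We then express block controllability through such products.

### A. Success Analysis of ALOHA Protocols

For $m\ge1$, define

$$
\zeta(m)=e^{-m\sigma}\exp\big(2\pi\lambda qI(m)\big),\qquad
I(m)=\int_0^\infty\big[(1-g(z))^m-1\big]w(z)\,\mathrm dz, \tag{3}
$$

$$
\zeta'(m)=q^me^{-m\sigma}\exp\Big(2\pi\lambda\int_0^\infty\big[(1-qg(z))^m-1\big]w(z)\,\mathrm dz\Big). \tag{4}
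$$

Both integrals are well defined in $[-\infty,0]$.

**Proposition 1.** *Consider the network of Section II and a set $J\subseteq\{1,\ldots,T+1\}$ of $m\ge1$ slots. Then*

$$
\mathbb E\prod_{t\in J}S(t)=
\begin{cases}
q\,\zeta(m)&\text{under block ALOHA},\\
\zeta'(m)&\text{under classical ALOHA}.
\end{cases}
$$

*Proof.* See Appendix I. ∎

### B. Statistical Analysis of Restless System

We detect a run by how it ends. Define

$$
W_t=S(t)\cdots S(t+v-1)\,\big(1-S(t+v)\big),\qquad 1\le t\le T-v+1,
$$

$$
W_*=S(T-v+1)\cdots S(T+1).
$$

Each of these indicators involves $v+1$ consecutive slots, which we call its *window*.

**Proposition 2.** *Every binary sequence $S(1),\ldots,S(T+1)$ satisfies*

$$
\mathbf 1\{L\ge v\}=1-(1-W_*)\prod_{t=1}^{T-v+1}(1-W_t). \tag{5}
$$

*Proof.* If one of the indicators equals one, the first $v$ slots of its window form a run inside the block. Conversely, follow a run of $v$ ones in the block to the right. Either it meets a zero, and some $W_t=1$, or it continues through slot $T+1$, and $W_*=1$. ∎

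Multiplying out (5) and applying Proposition 1 gives the main theorem.

**Theorem 1.** *Consider the network of Section II, with distance intensity (1), independent Rayleigh fading, and block ALOHA parameter $q$. The typical restless system is block controllable with probability*

$$
\begin{aligned}
P_{\rm RL,blk}=q\sum_{l=1}^{\lfloor\frac{T+1}{v+1}\rfloor}(-1)^{l+1}\binom{T-lv}{l-1}
\bigg(&\sum_{\ell=0}^{l-1}\binom{l-1}{\ell}(-1)^\ell\zeta(lv+1+\ell)\\
&+\frac{T-lv+1}{l}\sum_{\ell=0}^{l}\binom{l}{\ell}(-1)^\ell\zeta(lv+\ell)\bigg),
\end{aligned} \tag{6}
$$

*where $\zeta$ is given by (3). If $\int_0^\infty g(z)w(z)\,\mathrm dz<\infty$, which in the plane means $\alpha>2$, then*

$$
I(m)=\sum_{\ell=1}^m\binom m\ell\int_0^\infty\Big(\frac{-\gamma z^{-\alpha}}{r_0^{-\alpha}+\gamma z^{-\alpha}}\Big)^{\ell}w(z)\,\mathrm dz. \tag{7}
$$

*Proof.* See Appendix II. ∎

The choice $w(z)=z$ gives the theorem for the planar network of [1], and $w\equiv1$ gives the expression printed there.

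The statement in [1] also writes $P_{\rm RL,blk}=q\,\mathbb E[\bar F_{\rm RL,blk}(v)]$. Here $\bar F_{\rm RL,blk}(v)$ is the probability of $L\ge v$ given the active interferers and given that the typical controller transmits. This equality is the law of total probability, since an idle controller has $L=0$.

Next, we turn to classical ALOHA.

**Theorem 2.** *Consider the same network with classical ALOHA parameter $q$. The probability of block controllability is the right side of (6), with the leading factor $q$ removed and $\zeta$ replaced by $\zeta'$ from (4).*

*Proof.* The derivation of (6) uses the distribution of the acknowledgments only through Proposition 1. Replace $q\zeta(m)$ by $\zeta'(m)$ in it. ∎

## IV. Examples and Discussion

We first illustrate the expansion with $T=5$ and $v=2$. The indicators are $W_1,\ldots,W_4,W_*$, and the only products of two or more that survive are $W_1W_4$ and $W_1W_*$. Hence

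$$
\begin{aligned}
P_{\rm RL,blk}/q&=4[\zeta(2)-\zeta(3)]+\zeta(3)-[\zeta(4)-2\zeta(5)+\zeta(6)]-[\zeta(5)-\zeta(6)]\\
&=4\zeta(2)-3\zeta(3)-\zeta(4)+\zeta(5).
\end{aligned}
$$

The term $\zeta(6)$, which needs the fictitious slot, cancels. With no interferers, $q=1$, and $\sigma=\log2$, we have $\zeta(m)=2^{-m}$ and obtain $19/32$. Indeed, exactly $13$ of the $32$ binary words of length five have no two adjacent ones.

Next, we show that the area factor cannot be dropped. Take $T=v=1$, $q=\gamma=r_0=1$, $N_0=0$, and $\alpha=4$. In the plane,

$$
P_{\rm RL,blk}=\exp\Big(-2\pi\lambda\int_0^\infty\frac{z\,\mathrm dz}{1+z^4}\Big)=e^{-\pi^2\lambda/2},
$$

whereas the expression printed in [1] gives $e^{-\pi^2\lambda/\sqrt2}$. The single-slot formula in [2, Lemma 1] does include the factor. For $\alpha\le2$, (3) gives $I(m)=-\infty$ in the infinite plane, so the controllability probability is zero.

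For classical ALOHA, [1] defines $\zeta'(m)$ as the $m$th moment of $qe^{-\sigma}\prod_i(1-qg(r_i))$. By (8) below, this moment equals (4), which should replace the evaluation printed in [1, Theorem 2].

Finally, we compare the two proofs. The shortest way we know to make the argument of [1] self-contained is to prove de Moivre's formula by inclusion–exclusion. That step alone requires the count of Appendix II, followed by a regrouping with Pascal's rule to pass from the usual form [5, Eq. (15)] to the coefficients in (6). One must also derive the conditional success probability, use conditional independence, and compute the moments. Here the count yields (6) itself, the auxiliary slot removes the regrouping, and the three probabilistic steps become the single average in Proposition 1.

## V. Conclusion

We proved the block controllability formula for restless systems under Poisson interference and independent Rayleigh fading by expanding one product. The proof covers block and classical ALOHA and supplies the area factor missing from the original statement. The expansion applies to any binary sequence on $T+1$ slots for which the probability of success on a set of slots depends only on the size of that set.

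## Appendix I: Proof of Proposition 1

We use the standard Poisson product formula (see [10]). Suppose the points carry independent, identically distributed marks $M_i$. Let $Y_i=y(r_i,M_i)\in[0,1]$ and $\bar y(z)=\mathbb E\,y(z,M_1)$. Then

$$
\mathbb E\prod_{i\ge1}Y_i=\exp\Big(2\pi\lambda\int_0^\infty(\bar y(z)-1)\,w(z)\,\mathrm dz\Big). \tag{8}
$$

Indeed, the number of points in $(0,R]$ is Poisson with some finite mean $\mu$, and given this number the marked points are independent and identically distributed. If $c$ is the mean of one factor, their product has mean $\sum_ne^{-\mu}(\mu c)^n/n!=e^{\mu(c-1)}$. This is (8) restricted to $(0,R]$, and both sides converge monotonically as $R\to\infty$.

Now consider block ALOHA. Average in (2) over the access state and fading of the typical controller, using $\mathbb P(H_0(t)>x)=e^{-x}$. This gives

$$
\mathbb E\prod_{t\in J}S(t)=q\,e^{-m\sigma}\,\mathbb E\prod_{i\ge1}Y_i,\qquad
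Y_i=\exp\Big(-\theta(r_i)\sum_{t\in J}C_i(t)H_i(t)\Big).
$$

Since $\mathbb E\,e^{-\theta(z)H_i(t)}=1-g(z)$, we have $\bar y(z)=1-q+q(1-g(z))^m$, and (8) yields $q\zeta(m)$.

Under classical ALOHA, the leading factor $q$ becomes $q^m$ and $\bar y(z)=(1-qg(z))^m$, which yields $\zeta'(m)$. ∎

## Appendix II: Proof of Theorem 1

Multiply out the right side of (5). Each product of $l\ge1$ distinct indicators appears with sign $(-1)^{l+1}$. If two of their windows overlap, the product is zero, because one indicator requires a failure in a slot where the other requires a success.

The remaining products have disjoint windows, so $l(v+1)\le T+1$. Each consists of some number $a\ge1$ of factors $S(\cdot)$ and some number $b$ of factors $1-S(\cdot)$, all in different slots. Multiplying out the latter and applying Proposition 1, its mean is

$$
q\sum_{\ell=0}^b\binom b\ell(-1)^\ell\zeta(a+\ell). \tag{9}
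$$

There are $\binom{n-kv}{k}$ ways to place $k$ disjoint windows in $n$ consecutive slots, as one sees by shrinking each window to a single slot. The products are therefore of two kinds.

- *Products containing $W_*$.* The other $l-1$ windows lie in the first $T-v$ slots. There are $\binom{T-lv}{l-1}$ such products, each with $(a,b)=(lv+1,\,l-1)$.
- *Products not containing $W_*$.* The $l$ windows lie anywhere in the $T+1$ slots. There are $\binom{T+1-lv}{l}=\frac{T-lv+1}{l}\binom{T-lv}{l-1}$ such products, each with $(a,b)=(lv,\,l)$.

By (9), these are the two terms of (6). Finally, (7) is the binomial expansion of $(1-g)^m-1$ in (3). Each term is integrable because $0\le g^\ell\le g$. ∎
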